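# Endpoint Step Sizes in the Wu–Cheng–Qu Iteration: A Word Complexity Threshold for Affine Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of Wu, Cheng, and Qu when its step sizes approach the excluded endpoints $0$ and $2\alpha$, at least as fast as the anchoring weights vanish, in the order given by an infinite binary word. For general nonlinear data, no word guarantees convergence to a solution. When the nonexpansive mapping and the forward operator are affine, a word that guarantees strong convergence to a solution must have at least $2n-O(1)$ distinct blocks of length $n$. We construct such a word with at most $13n$ blocks for every $n$, and with $(2+o(1))n$ blocks along a subsequence. We give applications to finite families of affine mappings and to uniform distribution in compact groups.

## 1. Introduction

We work in a real Hilbert space $H$ with a nonempty closed convex subset $C$. Let $S:C\to C$ be nonexpansive, and let $A:C\to H$ be $\alpha$-inverse strongly monotone, which means that $R=I-2\alpha A$ is nonexpansive. Let $B$ be maximal monotone with domain in $C$, and write $J_\lambda=(I+\lambda B)^{-1}$.

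The bifunction $f:C\times C\to\mathbb R$ is assumed to vanish on the diagonal and to be monotone, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Its set of equilibria is $\mathrm{EP}(f)=\{x\in C:f(x,\cdot)\ge0\}$, and $T_r$ denotes its resolvent. Finally, $V:H\to H$ is $\bar\gamma$-strongly monotone and $L$-Lipschitzian, and
$$\Omega=(A+B)^{-1}0\cap \mathrm{Fix}(S)\cap\mathrm{EP}(f)\neq\emptyset .$$

Building on Halpern's method [2, 3], Wu, Cheng, and Qu [1] considered, for $\omega,x_1\in C$, the iteration
$$
\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)J_{\lambda_n}(I-\lambda_nA)ST_{r_n}x_n,\\
x_{n+1}&=\beta_n\omega+(I-\beta_nV)y_n .
\end{aligned}\tag{1}
$$
Their Theorem 9 gives strong convergence to a point of $\Omega$ when $2\bar\gamma-1<L^2<2\bar\gamma$ and

- (C1) $\alpha_n\in(0,1)$ and $\sum\alpha_n<\infty$;
- (C2) $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, and $\sum|\beta_{n+1}-\beta_n|<\infty$;
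- (C3) $\{\lambda_n\}$ has bounded variation and lies in a compact subset of $(0,2\alpha)$;
- (C4) $\{r_n\}$ has bounded variation and $\inf r_n>0$.

Step sizes are also kept away from $0$ and $2\alpha$ in [4]. For related schemes, Sulaver [5] recently allowed resolvent and relaxation parameters to vanish, provided that they stay large compared with the anchoring weights outside a set of finite total weight.

We examine the opposite regime, $\lambda_n(2\alpha-\lambda_n)=O(\beta_n)$. Here there is a binary word $w=w_1w_2\cdots$ such that

- (C3$_w$) $0<\lambda_n\le2\alpha$ and $|\lambda_n-2\alpha w_n|=O(\beta_n)$.

A special feature of (1) now matters. Condition (C1) leaves $S$ essentially unaveraged, so $(I-\lambda_nA)S$ switches between $S$ and $RS$, and both may be isometries. Convergence must then come from the order in which they are applied.

Call $w$ *admissible* if [1, Theorem 9] remains true, for affine $A$ and $S$, when (C3) is replaced by (C3$_w$). No linearity is required of $B$, $f$, or $V$. Let $p_w(n)$ be the number of distinct blocks of length $n$ in $w$. We prove the following.

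1. Every admissible word satisfies $p_w(n)\ge2n-O(1)$. Every word violating this bound fails on a finite-dimensional linear problem.
2. For every function $\varphi(n)\to\infty$, there is an admissible word with $p_w(n)\le13n$ for all $n$ and $p_w(n)\le2n+\varphi(n)$ for infinitely many $n$.
3. If the affinity assumption on either $A$ or $S$ is removed, no word works.

Thus the minimum of $\liminf p_w(n)/n$ over admissible words is exactly $2$. For Halpern's iteration with $m\ge2$ affine nonexpansive mappings, the corresponding minimum is exactly $m$. This measures the cost of removing, in the affine case, the hypothesis on fixed points of products in Bauschke's cyclic theorem [6].

The closest earlier results concern uniform distribution. Veech [7] used normal numbers to obtain one order of multiplication that equidistributes products of generators in every compact group. Losert and Rindler [8] developed this theme for unitary representations. The idea of a universal order belongs to that work, and our contribution concerns how simple such an order can be. Berthé et al. [9] obtained equidistribution in every *finite* group for a class that includes the Fibonacci word, where $p_w(n)=n+1$. Our lower bound shows that such words do not suffice for (1).

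The lower bound uses Stallings foldings [10] of Rauzy graphs, as in [11], and the rescaling method of Bestvina and Paulin (see [12]). The construction combines spacers in the manner of Chacon [13] with an anchoring procedure carried out on words.

## 2. Preliminaries

Fix $m\ge2$ and the alphabet $\Sigma=\{0,\dots,m-1\}$. A *factor* of an infinite word $w$ is a finite block of consecutive letters. A factor is *recurrent* if it occurs infinitely often, and $w$ is recurrent if all its factors are. The length of a word $v$ is $|v|$. A *linear contraction* is a linear operator of norm at most one. It has the same fixed vectors as its adjoint.

**Lemma 1** (see [14] and [1, Lemma 4]). *For $r>0$ and $x\in H$, there is a unique $u=T_rx\in C$ with $f(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, $\mathrm{Fix}(T_r)=\mathrm{EP}(f)$, and $\|x-T_cx\|\le2\|x-T_rx\|$ whenever $0<c\le r$.*

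The next lemma is a version of Xu's lemma for window averages.

**Lemma 2.** *Let $\{\beta_n\}$ satisfy (C2), and let $\tau>0$. Let $s_n\ge0$, $E_n\ge0$, and $c_n$ be bounded sequences such that, for large $n$,*
$$s_{n+1}\le(1-\tau\beta_n)s_n-\tfrac12E_n+2\beta_nc_n. \tag{2}$$
*Suppose that for every $\varepsilon>0$ there are positive integers $N,K$ with*
$$\frac1N\sum_{k=n}^{n+N-1}(c_k-KE_k)\le\varepsilon\qquad(n\ge K). \tag{3}$$
*Then $s_n\to0$.*

*Proof.* Put $b_n=c_n-KE_n$ and $\phi_n=\sum_{k=0}^{N-1}(1-\frac{k+1}N)b_{n+k}$. The sequence $\phi_n$ is bounded, and (3) says that $b_n\le\varepsilon+\phi_n-\phi_{n+1}$. Eventually $2K\beta_n\le\frac12$, and then $\tilde s_n=s_n+2\beta_n\phi_n-2\varepsilon/\tau$ satisfies
$$\tilde s_{n+1}\le(1-\tau\beta_n)\tilde s_n+2\tau\beta_n^2|\phi_n|+2|\beta_{n+1}-\beta_n||\phi_{n+1}|.$$
The first error is $o(\beta_n)$ and the second is summable. By Xu's lemma ([15]; see [1, Lemma 6]), the positive part of $\tilde s_n$ tends to zero. Hence $\limsup s_n\le2\varepsilon/\tau$. □

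Let $\mathbb F$ be the free group on $\Sigma$. For a basis $\mathcal B$, write $|g|_{\mathcal B}$ for word length and $\|g\|_{\mathcal B}=\lim_k|g^k|_{\mathcal B}/k$ for cyclically reduced length. Put $D(\mathcal B)=\max_{a\in\Sigma}|a|_{\mathcal B}$.

**Lemma 3.** *The following hold for every basis $\mathcal B$.*

(i) (Bounded cancellation; see [16, Lemma 3.1].) *For words $v,v'$ over $\Sigma$,*
$$|vv'|_{\mathcal B}\ge|v|_{\mathcal B}+|v'|_{\mathcal B}-2mD(\mathcal B).$$

(ii) (See [17, Section 1].) *In the Cayley tree of $\mathcal B$, each $g\ne1$ has an axis $\mathrm{Ax}(g)$, and $d(o,go)=\|g\|_{\mathcal B}+2d(o,\mathrm{Ax}(g))$ for every vertex $o$. If the axes of $g$ and $h$ are disjoint, their distance is at most $\|gh\|_{\mathcal B}/2$.*

(iii) (See [18].) *For $s>0$, the function $\exp(-s|g|_{\mathcal B})$ is positive definite on $\mathbb F$.*

(iv) (See [19].) *If $m=2$ and $g$ belongs to some basis, then the cyclically reduced form of $g$ over $\mathcal B$ does not contain both a generator and its inverse.*

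Given linear contractions $Q_a$ and vectors $\zeta_a$ $(a\in\Sigma)$, define for $v=v_1\cdots v_N$
$$Q_v=Q_{v_1}\cdots Q_{v_N},\qquad \sigma(v)=\frac1N\sum_{k=1}^NQ_{v_1\cdots v_{k-1}}\zeta_{v_k}.$$
We call $w$ *averaging* if, in every real Hilbert space and for all such data with each $\zeta_a$ orthogonal to $\bigcap_b\mathrm{Fix}(Q_b)$,
$$\max\{\|\sigma(v)\|: v\text{ is a factor of }w,\ |v|=N\}\longrightarrow0 .$$
In a binary averaging word, the letter $1$ occurs with bounded gaps. Indeed, the scalars $Q_0=1$, $Q_1=0$, $\zeta_0=\zeta_1=1$ give $\sigma(0^N)=1$.

**Lemma 4.** *Let $w$ be averaging, let $U_a$ be linear contractions, and let $P$ project orthogonally onto $\bigcap_a\mathrm{Fix}(U_a)$. For a factor $v$ of length $N$, put $\xi_k=U_{v_k}\xi_{k-1}$. Then, for each $y\in H$ and $b\in\Sigma$,*
$$\frac1N\sum_{k:\,v_k=b}\langle y,\xi_k-P\xi_0\rangle\longrightarrow0\qquad(N\to\infty),$$
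*uniformly over $v$ and over $\xi_0$ in a bounded set.*

*Proof.* Since $PU_a=P$, we have $\xi_k-P\xi_0=(I-P)\xi_k$. The expression equals $\langle\sigma(v),\xi_0\rangle$ for $Q_a=U_a^*$, $\zeta_b=U_b^*(I-P)y$, and $\zeta_a=0$ when $a\neq b$. □

## 3. Lower Bound and Strong Convergence Theorems

We first show that every word of low complexity is defeated by a linear problem.

**Theorem 5.** *Let $w$ be an infinite word over $\Sigma$ with*
$$\liminf_{n\to\infty}\,(p_w(n)-mn)=-\infty. \tag{4}$$
*There are a real Hilbert space $H$, finite dimensional if $m=2$, orthogonal operators $U_a$ with no common nonzero fixed vector, and $\omega\in H$ with the following properties.*

(a) *For each recurrent factor $v$ there is a unit vector $\xi$ such that*
$$\langle\omega,U_{v_k}\cdots U_{v_1}\xi\rangle\ge1\qquad(1\le k\le|v|).$$

(b) *For some $\{\beta_n\}$ satisfying (C2), no sequence with*
$$\|x_{n+1}-\beta_n\omega-(1-\beta_n)U_{w_n}x_n\|\le(K\beta_n+\gamma_n)\|x_n\|, \tag{5}$$
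*where $K,\gamma_n\ge0$ and $\sum\gamma_n<\infty$, converges strongly to $0$. If $w$ is recurrent, this holds for every $\{\beta_n\}$ satisfying (C2).*

*Proof.* We divide the argument into six steps.

*Step 1. Graphs of rank at most $m$.*

Let $\rho(n)\le p_w(n)$ count the recurrent factors of length $n$. This function is nondecreasing. By (4), the set
$$\mathcal N=\{n:\rho(n+1)-\rho(n)\le m-1\}$$
is infinite.

Let $G_n$ have the recurrent factors of length $n$ as vertices. Each recurrent factor $a_0\cdots a_n$ gives an edge, labelled $a_0$, from $a_0\cdots a_{n-1}$ to $a_1\cdots a_n$. A tail of $w$ traces a directed path that visits every vertex infinitely often. Thus $G_n$ is strongly connected, and every recurrent factor, of any length, labels a directed path. For $n\in\mathcal N$, the free group $\pi_1(G_n)$ has rank $\rho(n+1)-\rho(n)+1\le m$.

Fold $G_n$: identify two edges with the same label and the same origin or the same terminus, for as long as this is possible. Each fold is surjective on fundamental groups [10]. In the resulting graph $\overline G_n$, each letter defines a partial injection of the vertex set.

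*Step 2. Proof of (a) when one of these injections is not a permutation.*

Let $H$ have an orthonormal basis $\{e_o\}$ indexed by the vertices of such a graph $\overline G_n$. Extend the injection of each letter $a$ to a permutation $s_a$. Put $U_ae_o=e_{s_a(o)}$ if an edge labelled $a$ leaves $o$, and $U_ae_o=-e_{s_a(o)}$ otherwise.

A common fixed vector has constant coordinates, because the graph is connected. A missing edge then forces the constant to be zero. Property (a) holds with $\omega=\sum_oe_o$ and with $\xi$ the basis vector at the origin of a path labelled $v$.

*Step 3. Bases of $\mathbb F$ in the remaining case.*

Suppose now that, for all $n\in\mathcal N$, every letter permutes the vertices of $\overline G_n$. If there are $k$ vertices, the rank is $k(m-1)+1\le m$, so $k=1$. Reading labels therefore maps $\pi_1(G_n)$ onto $\mathbb F$. The rank of $\pi_1(G_n)$ must be $m$, and the map is an isomorphism because finitely generated free groups are Hopfian. In particular, $\rho(n+1)>\rho(n)$ on $\mathcal N$, so $\rho(n)\to\infty$.

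Choose a spanning tree of $G_n$. The other $m$ edges determine a basis $\mathcal B_n$ of $\mathbb F$. If a closed path with label $g$ uses these edges $r$ times in total, then
$$\|g\|_{\mathcal B_n}\le r. \tag{6}$$
Conjugating the basis preserves (6), so we choose the conjugate that minimizes $D_n=D(\mathcal B_n)$.

Let $\Lambda_n$ be the largest of the numbers $\|a\|_{\mathcal B_n}$ and $\|ab\|_{\mathcal B_n}$, where $a\ne b$ are letters. By Lemma 3(ii), the $\Lambda_n$-neighborhoods of the axes of the letters intersect pairwise. Being subtrees, they have a common vertex $o$. Then $|o^{-1}ao|_{\mathcal B_n}\le3\Lambda_n$ for each letter $a$, and minimality gives
$$\Lambda_n\ge D_n/3. \tag{7}$$

We also have $D_n\to\infty$ along $\mathcal N$. Every vertex of $G_n$ lies on a simple directed cycle, and such a cycle is determined by the edges it uses outside the spanning tree. Hence some simple directed cycle has length at least $2^{-m}\rho(n)$. Its label $g_n$ satisfies $\|g_n\|_\Sigma\to\infty$ and $\|g_n\|_{\mathcal B_n}\le m$. Only finitely many bases have $D(\mathcal B)$ below a given bound, and each has only finitely many conjugacy classes of length at most $m$. So $D_n$ has no bounded subsequence.

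*Step 4. Proof of (a) in the remaining case.*

Let $v$ be a recurrent factor. Close a path labelled $v$ by a simple directed path labelled $v'$. By (6), $\|vv'\|_{\mathcal B_n}\le|v|+m$. Repeated use of Lemma 3(i) gives
$$|(vv')^k|_{\mathcal B_n}\ge k\,(|v|_{\mathcal B_n}-4mD_n).$$
Dividing by $k$ and letting $k\to\infty$, we obtain
$$|v|_{\mathcal B_n}\le|v|+m+4mD_n. \tag{8}$$

Since $|g|_{\mathcal B_n}/D_n\le|g|_\Sigma$, we may pass to a subsequence along which $\psi(g)=\lim|g|_{\mathcal B_n}/D_n$ exists for every $g$. We may also assume that one element $h$, of the form $a$ or $ab$, attains $\Lambda_n$ throughout. The function $\psi$ is symmetric and subadditive. By (7) and (8),
$$\psi(h^k)\ge k/3,\qquad \psi(v)\le4m\ \text{ for every recurrent factor }v. \tag{9}$$

By Lemma 3(iii), $e^{-\psi}$ is positive definite. Hence there is an orthogonal representation $\pi$ of $\mathbb F$ with a cyclic unit vector $\xi$ such that $\langle\pi(g)\xi,\xi\rangle=e^{-\psi(g)}$. For fixed $g,g'$ we have $\psi(gh^kg')\to\infty$, so $\pi(h)^k\to0$ weakly. Thus $\pi$ has no nonzero fixed vector. By (9), property (a) holds with $U_a=\pi(a)^{-1}$ and $\omega=e^{4m}\xi$.

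*Step 5. Reduction of Step 4 to the plane when $m=2$.*

The element $h$ belongs to a basis. By Lemma 3(iv) and (7), the exponent sum $\chi_n$ of one of the two generators in $\mathcal B_n$ satisfies $|\chi_n(h)|\ge D_n/6$. A subsequence of $\chi_n/D_n$ converges to a nonzero homomorphism $\chi:\mathbb F\to\mathbb R$ with $|\chi|\le\psi$.

Let $U_a$ be the plane rotation through $\chi(a)/8$. Since $|\chi(a)|\le1$ and $\chi\neq0$, one of the two rotations is nontrivial. By (9), every recurrent factor produces an angle in $[-1,1]$. As $\cos1>\frac12$, property (a) holds with any fixed unit vector $\xi$ and $\omega=2\xi$.

*Step 6. Proof of (b).*

We need disjoint intervals $I_j=[k_j,l_j)$ on which $w$ spells recurrent factors and $1\le\sum_{I_j}\beta_n\le2$. If $w$ is recurrent, they exist for every sequence satisfying (C2). In general, choose $I_j$ of length $2^j$ sufficiently far out, and put $\beta_n=2^{-j}$ on $I_j$ and $\beta_n=2^{-n}$ elsewhere. This sequence satisfies (C2).

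On $I_j$, property (a) supplies unit vectors with $\xi_{n+1}=U_{w_n}\xi_n$ and $\langle\omega,\xi_{n+1}\rangle\ge1$. By (5),
$$\langle x_{n+1},\xi_{n+1}\rangle-\langle x_n,\xi_n\rangle\ge\beta_n-\big((K+1)\beta_n+\gamma_n\big)\|x_n\|.$$
Summing over $I_j$ gives $(2K+4+\sum\gamma_n)\max_{k_j\le n\le l_j}\|x_n\|\ge1$. Hence $x_n\not\to0$. □

The next theorem provides the matching example.

**Theorem 6.** *For every $m\ge2$ and every function $\varphi(n)\to\infty$, there is a recurrent averaging word $w$ over $\Sigma$ such that $p_w(n)\le(2m+9)n$ for all $n\ge1$ and $p_w(n)\le mn+\varphi(n)$ for infinitely many $n$.*

*Proof.* There are five steps.

*Step 1. The construction.*

Start with $Z_1=01\cdots(m-1)$. Given $Z=Z_i$ of length $\ell=\ell_i$, choose a positive integer $M$ with $\varphi(M\ell^4)\ge\ell$, and put $N=(m+4)\ell^2$. Set $W_0=Z^M$ and, for $0\le j<N$,
$$
\begin{gathered}
X_j=W_j^{\ell^3},\qquad Y_j=Z^{|W_j|},\\
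W_{j+1}=X_j\,X_j\,Y_j\,X_j\,0\,X_j\,1\,X_j\cdots(m-1)\,X_j .
\end{gathered}\tag{10}
$$
Put $Z_{i+1}=W_N$. The block $Y_j$ is the anchor: it returns a small proportion of the old word $Z$ at every level. The word $W_{j+1}$ contains $m+3$ displayed copies of $X_j$, and
$$|Y_j|=|X_j|/\ell^2\ge m\ell,\qquad |W_{j+1}|\le(m+4)|X_j|. \tag{11}$$

Each $Z_i$ is a prefix of the next, and we let $w$ be the limit. By induction, for every $i$,
$$w=Z_is_1Z_is_2Z_i\cdots,\quad\text{where each }s_k\text{ is a letter or is empty}. \tag{12}$$
In particular, $w$ is recurrent.

*Step 2. Counting factors.*

Fix $i$ and $0\le j<N$. By (10), and by (12) for $i+1$, the word $w$ consists of copies of $X_j$ separated by words $s$. Each $s$ is empty, a letter, or some $Y_k$ with $k\ge j$. Every factor of length $n\le|X_j|$ therefore lies in some $X_jsX_j$.

For $j=0$, such a factor lies in a power of $Z$ or covers a separating letter. Hence
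$$p_w(n)\le\ell+mn\qquad(n\le|X_0|=M\ell^4). \tag{13}$$
At $n=M\ell^4$, this is at most $mn+\varphi(n)$.

Let $j\ge1$ and $|X_{j-1}|<n\le|X_j|$. The factors of length $n$ comprise

- at most $|W_j|\le(m+4)n$ that lie in a power of $W_j$;
- at most $\ell\le n$ that lie in a power of $Z$;
- at most $mn$ that cover a separating letter;
- at most $2n$ that cross an end of $Y_j$;
- at most $2n$ that cross an end of some $Y_k$ with $k>j$, since $|Y_k|\ge n$ makes these factors independent of $k$.

The total is at most $(2m+9)n$. Every remaining $n$ satisfies $n\le|X_0|$ and $\ell\le(m+4)n$ at some stage $i$, by (11) at the preceding stage or by $\ell_1=m$. For these $n$, (13) suffices.

*Step 3. Three estimates for $\sigma$.*

Take $Q_a,\zeta_a$ as in the definition of an averaging word, with $\|\zeta_a\|\le1$. We may assume that the $Q_a$ are isometries. To see this, use the standard dilation on $\ell^2(H)$,
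$$(\eta_0,\eta_1,\dots)\mapsto\big(Q_a\eta_0,(I-Q_a^*Q_a)^{1/2}\eta_0,\eta_1,\dots\big),$$
and the vectors $(\zeta_a,0,\dots)$. The orthogonality hypothesis persists, and the zeroth coordinate of the new $\sigma$ is the old one.

Put $\mathcal E(v)=\|\sigma(v)\|^2\le1$. If $v=v^{(1)}\cdots v^{(r)}$ and $t_k=|v^{(k)}|/|v|$, the identity for the squared norm of a convex combination gives
$$\mathcal E(v)=\sum_kt_k\mathcal E(v^{(k)})-\sum_{k<l}t_kt_l\big\|\sigma(v^{(k)})-Q_{v^{(k)}\cdots v^{(l-1)}}\sigma(v^{(l)})\big\|^2. \tag{14}$$

Next, the numbers $\delta_d=\|\sigma(v)-Q_v^d\sigma(v)\|$ are subadditive in $d$, so $\delta_d^2\le2\delta_{\lfloor d/2\rfloor}^2+2\delta_{\lceil d/2\rceil}^2$. Consequently,
$$\|\sigma(v^k)-\sigma(v)\|^2\le\frac1k\sum_{d<k}\delta_d^2\le\frac8k\sum_{d\le k/2}\delta_d^2\le\frac{16}{k^2}\sum_{d<k}(k-d)\delta_d^2.$$
By (14), this means that
$$\mathcal E(v^k)\le\mathcal E(v)-\tfrac1{16}\|\sigma(v^k)-\sigma(v)\|^2. \tag{15}$$

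Finally, fix $\varepsilon>0$ and write $\Delta(\eta)=\max_a\|\eta-Q_a\eta\|$. Each $\zeta_a$ lies in the closure of $\sum_b\mathrm{ran}(I-Q_b^*)$. Hence there is $K$ with $|\langle\zeta_a,\eta\rangle|\le\varepsilon+K\Delta(\eta)$ whenever $\|\eta\|\le1$. Since $Q_v$ is an isometry,
$$|\langle Q_v\zeta_a,\eta\rangle|\le|\langle\zeta_a,\eta\rangle|+\|\eta-Q_v\eta\|\le\varepsilon+(K+|v|)\Delta(\eta).$$
Average this over the terms of $\sigma(Z)$. If $\ell\ge K$, we obtain
$$\mathcal E(Z)\le\|\sigma(Z)-\eta\|+\varepsilon+2\ell\Delta(\eta)\qquad(\|\eta\|\le1). \tag{16}$$

*Step 4. Proof that $\sigma(Z_i)\to0$.*

Consider a stage with $\ell\ge K$. Write $X=X_j$, $Y=Y_j$, $\eta=\sigma(X)$, and
$$
\begin{aligned}
d_0&=\|\eta-Q_X\eta\|,& d_1&=\|\eta-Q_X\sigma(Y)\|,\\
d_2&=\max_a\|\eta-Q_XQ_a\eta\|,& d_3&=\|\sigma(Y)-\sigma(Z)\|.
\end{aligned}
$$
Then $\|\sigma(Z)-\eta\|\le d_0+d_1+d_3$ and $\Delta(\eta)\le d_0+d_2$. By (16), $\mathcal E(Z)-\varepsilon\le3\ell d_0+d_1+2\ell d_2+d_3$. The Cauchy–Schwarz inequality gives
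$$(\mathcal E(Z)-\varepsilon)_+^2\le15\,(\ell^2d_0^2+d_1^2+\ell^2d_2^2+d_3^2). \tag{17}$$

Apply (14) to the decomposition (10). By (11), each $X$ has weight $t\ge1/(m+4)$, the block $Y$ has weight $\theta_j=t/\ell^2$, and the separating letters have total weight at most $\theta_j/\ell$. Keeping only the pairs that produce $d_0,d_1,d_2$, we get
$$\mathcal E(W_{j+1})\le(1-\theta_j)\mathcal E(X)+\theta_j\Big[\mathcal E(Y)+\frac1\ell-t(\ell^2d_0^2+d_1^2+\ell^2d_2^2)\Big].$$
By (15), $\mathcal E(X)\le\mathcal E(W_j)$ and $\mathcal E(Y)\le\mathcal E(Z)-d_3^2/16$. With $\kappa=1/(15(m+16))$, inequality (17) now yields
$$\mathcal E(W_{j+1})\le(1-\theta_j)\mathcal E(W_j)+\theta_j\Big[\mathcal E(Z)+\frac1\ell-\kappa(\mathcal E(Z)-\varepsilon)_+^2\Big].$$

We have $\mathcal E(W_0)\le\mathcal E(Z)$. Also $\sum_{j<N}\theta_j\ge1$, so $\prod_{j<N}(1-\theta_j)\le\frac12$. It follows that
$$\mathcal E(Z_{i+1})\le\mathcal E(Z_i)+\frac1{\ell_i}-\frac\kappa2(\mathcal E(Z_i)-\varepsilon)_+^2 .$$
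Since $\sum1/\ell_i<\infty$, the series $\sum(\mathcal E(Z_i)-\varepsilon)_+^2$ converges. As $\varepsilon$ was arbitrary, $\sigma(Z_i)\to0$.

*Step 5. Passage to all factors.*

By (12), a factor $v$ consists of complete copies of $Z_i$ and at most $|v|/\ell_i+2\ell_i+1$ other letters. Thus
$$\|\sigma(v)\|\le\|\sigma(Z_i)\|+\frac1{\ell_i}+\frac{2\ell_i+1}{|v|}.$$
Letting $|v|\to\infty$ and then $i\to\infty$ shows that $w$ is averaging. □

We now return to iteration (1). A mapping on $C$ is called affine if it preserves convex combinations.

**Theorem 7.** *Let $S,A,B,f,V$ be as in Section 1, with $\Omega\ne\emptyset$ and any $\bar\gamma,L>0$. Suppose that $A$ and $S$ are affine and that $w$ is a binary averaging word. Assume (C2) and*
$$\alpha_n\in[0,1],\quad\alpha_n\to0,\quad\inf r_n>0,\quad0<\lambda_n\le2\alpha,\quad\lambda_n-2\alpha w_n\to0 .$$
*Then (1) converges strongly to the unique $z\in\Omega$ such that $\langle\omega-Vz,p-z\rangle\le0$ for all $p\in\Omega$.*

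*Proof.* The point $z$ exists because $\Omega$ is closed and convex and $V$ is strongly monotone and Lipschitzian. The linear parts of $S$ and $R$ are contractions on the closed span of $C-C$. Extend them by zero on its orthogonal complement, and call the extensions $\hat S$ and $\hat R$. Put $U_0=\hat S$, $U_1=\hat R\hat S$, and $q=\omega-Vz$.

*Step 1. The basic inequality.*

Write $t_n=\lambda_n/(2\alpha)$, $u_n=T_{r_n}x_n$, and $h_n=J_{\lambda_n}(I-\lambda_nA)Su_n$. Set
$$g_n=(I-\lambda_nA)Su_n-(I-\lambda_nA)z=\big((1-t_n)U_0+t_nU_1\big)(u_n-z),$$
$$d_n=g_n-(h_n-z),\qquad E_n=\|x_n-u_n\|^2+\|d_n\|^2.$$
Both resolvents are firmly nonexpansive, so $\|h_n-z\|^2\le\|x_n-z\|^2-E_n$.

With $\tau=\bar\gamma/2$, the mapping $I-\beta_nV$ is $(1-\tau\beta_n)$-Lipschitzian for large $n$. Then $\|x_{n+1}-z\|\le(1-\tau\beta_n)\|x_n-z\|+\beta_n\|q\|$. Hence all these sequences are bounded, and $x_{n+1}-h_n\to0$. Moreover,
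$$\|x_{n+1}-z\|^2\le(1-\tau\beta_n)\big(\|x_n-z\|^2-(1-\alpha_n)E_n\big)+2\beta_n\langle q,x_{n+1}-z\rangle.$$
This gives (2) with $s_n=\|x_n-z\|^2$ and $c_n=\langle q,x_{n+1}-z\rangle$.

*Step 2. Weak limits.*

Suppose that, along a subsequence, $E_n\to0$, $w_n=a$, and $x_n-z\rightharpoonup\xi$. Lemma 1 and the demiclosedness principle give $z+\xi\in\mathrm{EP}(f)$. The formula for $g_n$ shows that $h_n-z$ and $x_{n+1}-z$ converge weakly to $U_a\xi$.

We also have $d_n/\lambda_n-Az\in Bh_n$. If $a=1$, then $\lambda_n\to2\alpha$, and maximal monotonicity gives $z+U_1\xi\in B^{-1}(-Az)$.

*Step 3. Verification of (3).*

Suppose that (3) fails for some $\varepsilon>0$ and all $N,K$. Fix $N$ and let $K\to\infty$. Since $c_n$ is bounded, the sum of the $E_k$ over the offending windows tends to zero. Passing to a subsequence and using Step 2, we obtain a factor $v$ of length $N$ and vectors $\xi_k=U_{v_k}\xi_{k-1}$ with
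$$
\begin{gathered}
z+\xi_k\in\mathrm{EP}(f)\quad(0\le k<N),\qquad z+\xi_k\in B^{-1}(-Az)\quad(v_k=1),\\
\frac1N\sum_{k=1}^N\langle q,\xi_k\rangle\ge\varepsilon .
\end{gathered}
$$
These vectors are bounded independently of $N$.

Let $P$ be as in Lemma 4, and let $N\to\infty$ along a subsequence with $P\xi_0\rightharpoonup\eta$. By that lemma, the mean of all the $\xi_k$ converges weakly to $\eta$. So does the mean over the indices with $v_k=1$, because the letter $1$ has bounded gaps. Both $\mathrm{EP}(f)$ and $B^{-1}(-Az)$ are closed and convex, so they contain $p=z+\eta$.

Since $\hat S\eta=\hat R\eta=\eta$, we have $Sp=p$ and $Ap=Az$. Thus $p\in\Omega$ and $\langle q,p-z\rangle\ge\varepsilon$, contrary to the choice of $z$. Hence (3) holds, and Lemma 2 completes the proof. □

Together, the three theorems give the threshold.

**Corollary 8.** *Every admissible word satisfies $p_w(n)\ge2n-O(1)$, and every binary word violating this bound fails on a finite-dimensional linear problem. For every $\varphi(n)\to\infty$, some admissible word has $p_w(n)\le13n$ for all $n$ and $p_w(n)\le2n+\varphi(n)$ infinitely often. In particular,*
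$$\min_{w\ \mathrm{admissible}}\ \liminf_{n\to\infty}\frac{p_w(n)}n=2 .$$

*Proof.* Existence follows from Theorems 6 and 7. If (4) holds with $m=2$, take $U_0,U_1,\omega,\beta_n$ from Theorem 5 and put
$$C=H,\quad B=0,\quad f=0,\quad V=I,\quad S=U_0,\quad A=\frac{I-U_1U_0^{-1}}{2\alpha}.$$
The constants $\bar\gamma=3/4$ and $L=1$ meet the requirement of [1], and $\Omega=\{0\}$. With $t_n=\lambda_n/(2\alpha)$,
$$\|y_n-U_{w_n}x_n\|\le2(\alpha_n+|t_n-w_n|)\|x_n\|.$$
Thus (C1) and (C3$_w$) imply (5), and $x_n\not\to0$. □

**Example 9.** Neither affinity assumption can simply be dropped. In $C=H=\mathbb R^2$, let $S$ and $R$ be, in either order, the interchange of coordinates and the mapping $x\mapsto(\|x\|,0)$. Take $A=(I-R)/(2\alpha)$, $B=0$, $f=0$, $V=I$, and $\omega=x_1=(1,1)$. Then $\Omega=\{0\}$.

Both mappings preserve the norm and the nonnegative quadrant. Hence $\|y_n\|\ge(1-\alpha_n-|t_n-w_n|)\|x_n\|$ and $\|x_{n+1}\|\ge\beta_n+(1-\beta_n)\|y_n\|$. For any word $w$, condition (C3$_w$) therefore gives a constant $K$ with
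$$\|x_{n+1}\|-\|x_n\|\ge\beta_n-(K\beta_n+\alpha_n)\|x_n\|.$$
Under (C1) and (C2), summation rules out $x_n\to0$.

**Remark 10.** Corollary 8 excludes all eventually periodic and all Sturmian orders. We do not decide whether an admissible word can have $p_w(n)=2n+O(1)$, and we do not claim that the constant $13$ is optimal.

## 4. Applications

We first consider affine nonexpansive mappings $S_0,\dots,S_{m-1}$ of $H$ with a common fixed point, and the iteration
$$x_{n+1}=\beta_n\omega+(1-\beta_n)S_{w_n}x_n. \tag{18}$$
For the cyclic order, Bauschke [6] assumes that the cyclic products have no fixed points other than the common ones. We make no such assumption. Call $w$ *universal* if (18) converges strongly to the common fixed point nearest to $\omega$, for every such family in every real Hilbert space, all $\omega$ and $x_1$, and every sequence satisfying (C2).

**Theorem 11.** *Let $m\ge2$. Every universal word satisfies $p_w(n)\ge mn-O(1)$, and the words of Theorem 6 are universal. Thus the minimum of $\liminf p_w(n)/n$ over universal words is $m$, and it is attained by a word with $p_w(n)\le(2m+9)n$ for all $n$.*

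*Proof.* The lower bound follows from Theorem 5(b). Conversely, let $w$ be averaging, let $z$ be the nearest common fixed point, and let $U_a$ be the linear part of $S_a$. Then $q=\omega-z$ is orthogonal to $\bigcap_a\mathrm{Fix}(U_a)$. The iterates are bounded, and (2) holds with $\tau=1$, $E_n=0$, $s_n=\|x_n-z\|^2$, and $c_n=\langle q,x_{n+1}-z\rangle$.

Since $x_{n+1}-z-U_{w_n}(x_n-z)\to0$, the iterates in a window of fixed length approach an exact orbit. Lemma 4, summed over the letters, gives (3), and Lemma 2 applies. □

We next consider Veech's problem for a fixed finite number of generators.

**Theorem 12.** *Let $w$ be a word from Theorem 6. Whenever $g_0,\dots,g_{m-1}$ generate a dense subgroup of a compact Hausdorff group, the products $g_{w_1}\cdots g_{w_n}$ are uniformly distributed for Haar measure. For $m=2$, every recurrent word with this property satisfies $p_w(n)\ge2n-O(1)$.*

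*Proof.* Let $\pi$ be a nontrivial irreducible unitary representation, and regard its space as a real Hilbert space. The operators $Q_a=\pi(g_a)$ have no common nonzero fixed vector. Taking $\zeta_a=Q_ay$ for any vector $y$, we get
$$\frac1N\sum_{n=1}^N\pi(g_{w_1}\cdots g_{w_n})y=\sigma(w_1\cdots w_N)\to0.$$
Weyl's criterion gives uniform distribution.

Now let $w$ be a recurrent binary word satisfying (4). Take $g_a=U_a^{-1}$ from Theorem 5, in the compact matrix group that these operators generate topologically. The Haar average of $g\omega$ is a common fixed vector, so it is zero. By Theorem 5(a), however,
$$\Big\|\frac1N\sum_{n=1}^Ng_{w_1}\cdots g_{w_n}\omega\Big\|\ge1$$
for every $N$. The products are therefore not uniformly distributed. □
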